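# Strong-Minimax Inversion of a Noisy Complex Matrix Allows at Most Two Redundant Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $\theta\in\mathbb C^n$ is to be recovered from $y=B\theta+\epsilon\xi$ and $Z=B+\sigma\Xi$. Here $B$ is an $m\times n$ nuisance matrix of rank $n$, the noises $\xi,\Xi$ are independent standard complex Gaussian, and $\epsilon,\sigma>0$ are known. For a positive scalar $B$, Golubev and Zimolo introduced strong-minimax estimators of $1/B$. Their matrix analogue is an estimator $G(Z)$ such that the mean square risk of $G(Z)y$ never exceeds the Cramér–Rao bound. We prove that, for every $n$, such an estimator exists if and only if $m-n\le2$, and we construct it explicitly. If $m-n\ge6$, no estimator of $\theta$, linear in $y$ or not, satisfies this bound at all parameter values. The results are applied to multichannel deconvolution with noisy kernels.

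**Keywords:** noisy deconvolution, strong-minimax estimation, Van Trees inequality, noncentral Wishart distribution.

**2020 Mathematics Subject Classification:** Primary 62C20; secondary 62H10, 62J05.

## 1. INTRODUCTION

We study the estimation of $\theta\in\mathbb C^n$ from the observations

$$
y=B\theta+\epsilon\xi,\qquad Z=B+\sigma\Xi, \tag{1}
$$

where $B\in\mathbb C^{m\times n}$ is an unknown matrix of rank $n$. The entries of $\xi$ and $\Xi$ are independent circular complex Gaussian variables of variance one, and $\epsilon,\sigma>0$ are known. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and put

$$
k=m-n,\qquad t(B)=\operatorname{tr}(B^*B)^{-1}.
$$

Thus $k$ is the number of redundant equations. Once $B$ is eliminated, the Fisher information for $\theta$ is $B^*B/(\epsilon^2+\sigma^2\|\theta\|^2)$. The Cramér–Rao bound is therefore

$$
\mathrm{CR}(B,\theta)=(\epsilon^2+\sigma^2\|\theta\|^2)\,t(B).
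$$

Golubev and Zimolo [10] considered the real scalar problem with $B>0$. With the help of numerical calculations they found estimators of $1/B$, called *strong-minimax*, whose products with $y$ have risk at most $\mathrm{CR}(B,\theta)$ at every parameter value. Their oracle inequalities are built on this property. We determine how far it extends in Model (1).

The model arises in *multichannel periodic deconvolution*. Suppose that $n$ real signals $X_j$ are recorded by $m$ sensors, and that the kernels are measured separately:

$$
Y_i(u)=\sum_{j=1}^n\int_0^1h_{ij}(u-v)X_j(v)\,dv+\epsilon n_i(u),\qquad
Z_{ij}(u)=h_{ij}(u)+\sigma n'_{ij}(u). \tag{2}
$$

Here $n_i,n'_{ij}$ are independent standard white Gaussian noises on $[0,1]$. At each positive frequency, the complex Fourier coefficients of these data follow (1) exactly.

We show that strong-minimax inversion is possible precisely when $k\le2$ (Theorem 1). In particular, for one signal it is possible with three sensors and impossible with four. This statement concerns estimators linear in $y$, as in [10]. For $k\ge6$ the obstruction extends to all estimators (Theorem 2).

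Rates of convergence and risk bounds for inverse problems with a noisy operator can be found in [3], [5], [12], [15], [18]. Shrinkage of a noisy inverse is studied in [17] under a Gaussian prior, and in [6] with a factor depending on the true matrix. The real version of (1) is also an instrumental variables model. In that literature, second-order risk corrections appear in [8], and the asymptotic cost of many redundant equations is described in [2], [4]. Recently, two-stage least squares with one regressor was shown to be dominated by estimators that modify it near a singular first stage [1]. Step 2 of Lemma 4 below is a comparison of that kind. To our knowledge, the number of redundant equations compatible with a uniform Cramér–Rao bound has not been determined before.

Our lower bounds are second-order Bayesian bounds in the spirit of [9], [16]. The upper bound uses a matrix form of the Poisson mixture argument of James and Stein [14], together with Stein's integration by parts [19].

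## 2. MAIN RESULTS

### 2.1. Minimax Matrix Inversion

Consider the normalized minimax risk

$$
C(m,n)=\inf_G\ \sup_{B,\ \|\theta\|=1}\frac{\mathbf E\|(G(Z)B-I)\theta\|^2}{\sigma^2t(B)},
$$

where $G$ runs over measurable maps with values in $\mathbb C^{n\times m}$, and $B$ over matrices of rank $n$. By rescaling, we may take $\epsilon=\sigma=1$ in the proofs. We write $\Gamma_a$ for a Gamma variable with shape $a$ and scale one, and $e_j$ for the coordinate vectors.

**Lemma 1.** *For all $m\ge n\ge1$ we have $C(m,n)\ge1$. If $m-n\ge3$, then $C(m,n)>1$.*

*Proof.* First let $n=1$. Write $B=b\in\mathbb C^{k+1}$, $Z=z$ and $\nu=\|b\|^2$. Fix $\lambda\in(0,1)$. Give $b$ a uniform direction, and give $\nu$ the finite, unnormalized prior density

$$
\pi(\nu)=\lambda^{-2}\nu e^{-\nu(1-\lambda)/\lambda}.
$$

Then

$$
\int_0^\infty\frac{\pi(\nu)}{\nu}\,d\nu=\frac1{\lambda(1-\lambda)},\qquad
\pi_j:=\int_0^\infty e^{-\nu}\frac{\nu^j}{j!}\pi(\nu)\,d\nu=(j+1)\lambda^j.
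$$

The Bayes rule for the loss $|1-Gb|^2$ is $\mathbf E[b^*|z]\,(\mathbf E[bb^*|z])^{-1}$. By unitary invariance, it has the form $g(\|z\|^2)z^*$.

The likelihood ratio of $b$ to $0$ is $e^{-\nu}|e^{z^*b}|^2$. Substitute $x=z^*b$ in the expansion $(1-gx)e^x=\sum_j(1-jg)x^j/j!$. Different powers are orthogonal under $b=0$, so

$$
\mathbf E_b|1-gz^*b|^2=\sum_{j\ge0}e^{-\nu}\frac{\nu^j}{j!}R_j,\qquad
R_j=\mathbf E|1-jg(\Gamma_{j+k+1})|^2. \tag{3}
$$

We may therefore take $g$ real. The Bayes risk is $R_\pi=\sum_j\pi_jR_j<\infty$, with $R_0=1$.

For $j\ge1$ put

$$
u_j=\mathbf Eg(\Gamma_{j+k+1}),\qquad \beta_j=\frac{j-1}{(j+1)\lambda},\qquad
\Lambda_j=1-\beta_j\frac{j+k}{\Gamma_{j+k+1}}.
$$

The inequality $(1-jg)^2\ge2(1-jg)\Lambda_j-\Lambda_j^2$ gives

$$
R_j\ge1-\beta_j^2\frac{j+k}{j+k-1}-2j(u_j-\beta_ju_{j-1}),
$$

where the terms containing $\beta_1=0$ are omitted. Since $j\pi_j\beta_j=(j-1)\pi_{j-1}$, the terms containing $u_j$ telescope after multiplication by $\pi_j$. The remainder $j\pi_ju_j$ tends to zero, because $\pi_j(1-ju_j)^2\le R_\pi$ and $\pi_j\to0$. Hence

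$$
\begin{aligned}
R_\pi&\ge\sum_{j\ge0}\lambda^j\left[j+1-\frac{(j+1)^2(j+k+2)}{(j+3)(j+k+1)}\right]\\
&=\sum_{j\ge0}\lambda^j\left[1+\frac{(k-2)j-k-2}{(j+3)(j+k+1)}\right].
\end{aligned}
$$

Consequently, as $\lambda\uparrow1$,

$$
C(m,1)\ge\lambda(1-\lambda)R_\pi\ge1+(1-\lambda)\Bigl[(k-2)\log\frac1{1-\lambda}+O(1)\Bigr]. \tag{4}
$$

Both assertions follow for $n=1$.

For general $n$, take $\theta=e_n$ and

$$
B=\begin{pmatrix}MI_{n-1}&0\\0&b\end{pmatrix},\qquad t(B)=\frac1\nu+\frac{n-1}{M^2}. \tag{5}
$$

The entries of $Z$ outside its lower right block $z$ are independent of $(b,z)$. Thus the last coordinate of $(GB-I)e_n$ alone has Bayes risk at least $R_\pi$. Letting $M\to\infty$ gives (4) for $C(m,n)$. □

The following is the matrix form of Definition 1 in [10]. By Lemma 1, the constant in its first inequality cannot be lowered.

**Definition 1.** An estimator $G(Z)$ is *strong-minimax* if, for all $B$ of rank $n$ and all $\theta$,

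$$
\mathbf E\|(GB-I)\theta\|^2\le\sigma^2\|\theta\|^2t(B),\qquad \mathbf E\|G\|^2\le t(B). \tag{6}
$$

We have $\mathbf E\|Gy-\theta\|^2=\mathbf E\|(GB-I)\theta\|^2+\epsilon^2\mathbf E\|G\|^2$. Taking $\theta=0$ and $\|\theta\|\to\infty$, we see that (6) is equivalent to

$$
\mathbf E\|Gy-\theta\|^2\le\mathrm{CR}(B,\theta)\quad\text{for all }B,\theta.
$$

To construct such an estimator, put

$$
S=\frac{Z^*Z}{\sigma^2},\qquad A=1+\operatorname{tr}S^{-1},\qquad r=\frac{\|S^{-1}\|}{A}<1,
$$

and

$$
\bar G(Z)=\frac{\chi(r)}A\,(Z^*Z)^{-1}Z^*,\qquad
\chi(r)=\min\Bigl\{\frac1{1-r},\ 1+\frac{4r}3\Bigr\}. \tag{7}
$$

The heuristic behind (7) is as follows. When many singular values contribute to $A$, the ratio $r$ is small, and the factor $1/A$ balances bias against variance. When $n=1$ and $k=2$, the choice $g(x)=1/x$ in (3) gives $R_j=1/(j+1)$ and risk $(1-e^{-\nu})/\nu$, with almost no room to spare. The first branch of $\chi$ removes the shrinkage in this case. The second branch limits the harm that this correction does in other directions.

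**Theorem 1.** *Let $m\ge n\ge1$. In Model (1), a strong-minimax estimator exists if and only if $m-n\le2$. For $m-n=2$, the estimator (7) is strong-minimax.*

Necessity is contained in Lemma 1. Sufficiency is proved in the next subsection.

### 2.2. Inversion with Two Redundant Equations

In Lemmas 2–5, $m=n+2$ and $\sigma=1$.

Let $\ell=(\ell_1,\dots,\ell_n)$ consist of distinct nonnegative integers. Denote by $\mathbf Q_\ell$ the law of $S=T^*T$, where $T$ is upper triangular with independent entries. The entries above the diagonal are standard complex Gaussian, and $T_{jj}=\sqrt{\gamma_j}$ with $\gamma_j\sim\Gamma_{\ell_j+3}$. Write $\mathbf E_\ell$ for the corresponding expectation, and put

$$
\kappa_j=\ell_j-n+j,\qquad \Delta_\kappa(S)=\prod_j\gamma_j^{\kappa_j},\qquad
\Pi(\ell)=\prod_j\frac{\ell_j}{\ell_j+1}.
$$

The $\gamma_j$ are the ratios of consecutive leading principal minors of $S$. By the Bartlett decomposition [11], the case $\kappa=0$ is the central Wishart law, that is, the law of $Z^*Z$ for $B=0$. With respect to it, $\mathbf Q_\ell$ has density

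$$
h_\ell(S)=\frac{\Delta_\kappa(S)}{[m]_\kappa},\qquad [m]_\kappa=\prod_j\frac{(\ell_j+2)!}{(n-j+2)!}.
$$

Let $S'$ be the leading block of $S$ of order $n-1$. It has law $\mathbf Q_{(\ell_1,\dots,\ell_{n-1})}$. Inverting $T$ gives

$$
S^{-1}=\begin{pmatrix}S'^{-1}&0\\0&0\end{pmatrix}+\frac{cc^*}{\gamma_n},\qquad c=\binom{c'}1. \tag{8}
$$

Given $S'$, the vector $c'$ is centered complex Gaussian with covariance $S'^{-1}$. The variable $\gamma_n$ is independent of $(S',c')$.

**Lemma 2.** *For each $B$ of rank $n$, there are a random strictly decreasing $\ell$ and a random unitary matrix $H_1$ such that $Z^*Z$ is distributed as $H_1\tilde SH_1^*$, where $\tilde S$ has conditional law $\mathbf Q_\ell$ given $(\ell,H_1)$. The law $P$ of $\ell$ satisfies*

$$
\sum_\ell P(\ell)[1-\Pi(\ell)]\le t(B). \tag{9}
$$

*Proof.* Let $\Omega=B^*B$, let $\mathrm s_\kappa$ be the Schur polynomial, and put $V(\ell)=\prod_{i<j}(\ell_i-\ell_j)$. We use two classical formulas. First, by [13], the density of $Z^*Z$ with respect to the central Wishart law is

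$$
e^{-\operatorname{tr}\Omega}\sum_{\ell_1>\dots>\ell_n\ge0}\frac{V(\ell)}{\prod_j\ell_j!}\,\frac{\mathrm s_\kappa(\Omega S)}{[m]_\kappa}.
$$

Second, for positive definite $M$ and the Haar probability measure on the unitary group [7, Ch. XI],

$$
\mathrm s_\kappa(M)=\mathrm s_\kappa(I)\int\Delta_\kappa(H^*MH)\,dH. \tag{10}
$$

Factor $\Omega^{1/2}H$ as a unitary matrix $H_1$ times an upper triangular matrix. Then (10) yields

$$
\mathrm s_\kappa(\Omega S)=\mathrm s_\kappa(I)\int\Delta_\kappa(H^*\Omega H)\,\Delta_\kappa(H_1^*SH_1)\,dH.
$$

This is the required mixture, with $P(\ell)=e^{-\operatorname{tr}\Omega}V(\ell)\mathrm s_\kappa(\Omega)/\prod_j\ell_j!$.

In terms of the eigenvalues $\omega_i$ of $\Omega$, write $\mathrm s[\ell]=\det(\omega_i^{\ell_j})/V(\omega)=\mathrm s_\kappa(\Omega)$. Expanding the determinant gives

$$
t(B)\,\mathrm s[\ell]=\sum_i\mathrm s[\ell-e_i].
$$

Each term on the right is zero, a Schur polynomial, or a Schur polynomial divided by $\det\Omega$. In particular, it is nonnegative. Multiply by $e^{-\operatorname{tr}\Omega}V(\ell)/\prod_j\ell_j!$, sum over $\ell$, and discard the terms with an index equal to $-1$. After shifting the indices, we obtain

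$$
t(B)\ge\sum_\ell P(\ell)\sum_i\frac{V(\ell+e_i)}{(\ell_i+1)V(\ell)}.
$$

The inner sum equals $1-\Pi(\ell)$, as one sees by putting $x=-1$ in the partial fraction expansion

$$
\prod_j\frac{x+1-\ell_j}{x-\ell_j}=1+\sum_i\frac{V(\ell+e_i)}{V(\ell)}\,\frac1{x-\ell_i}.\qquad\square
$$

The loss in (6) depends on $B$ as well as on $S$. The next lemma removes this dependence.

**Lemma 3.** *Let $\phi(S)$ be real, bounded, continuous and unitarily invariant. Put $X=\phi(S)S^{-1}$ and $R(\ell)=\mathbf E_\ell\|(I-\ell_nX)e_n\|^2$. Then, for $\|\theta\|=1$,*

$$
\mathbf E\|(XZ^*B-I)\theta\|^2\le\sum_\ell P(\ell)\max_{\ell'}R(\ell'),
$$

*where $\ell'$ runs over the rearrangements of $\ell$.*

*Proof.* Assume first that $\phi$ is smooth and has compact support in the cone of positive definite matrices. Introduce the operators

$$
\mathcal D_a=\sum_{i,j}\bar Z_{ia}\theta_j\frac{\partial}{\partial\bar Z_{ij}}.
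$$

The likelihood ratio $h=\exp(2\operatorname{Re}\operatorname{tr}Z^*B-\|B\|^2)$ satisfies $\mathcal D_ah=(Z^*B\theta)_ah$. So the risk equals

$$
\mathbf E_{B=0}\Bigl[\|\theta\|^2h-2\operatorname{Re}\sum_a(\theta^*X)_a\mathcal D_ah+\sum_{a,b}(X^2)_{ba}\bar{\mathcal D}_b\mathcal D_ah\Bigr]. \tag{11}
$$

For any real $h$ that is smooth on the matrices of full rank, integration by parts turns (11) into $\mathbf E_{B=0}[\theta^*U\theta\,h]$. Here $U(Z)$ is a bounded Hermitian matrix that depends on neither $h$ nor $\theta$.

The risk is unchanged by $(B,\theta)\mapsto(H'BH,H^*\theta)$ for unitary $H,H'$. By completeness of the Gaussian family, $U$ is therefore a function of $S$, and $U(H^*SH)=H^*U(S)H$.

Now take $\theta=e_n$ and $h=h_\ell$. This $h$ is $(\det S)^{\ell_n}$ times a function of the first $n-1$ columns of $Z$. Hence $\mathcal D_ah=\bar{\mathcal D}_ah=\mathbf 1\{a=n\}\ell_nh$. With the notation $u_j(\ell)=\mathbf E_\ell U_{jj}$, formula (11) gives

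$$
u_n(\ell)=R(\ell)
$$

for any ordering of $\ell$.

To handle the other diagonal entries, let $d=\ell_j-\ell_{j+1}\ge1$, and let $\tilde\ell$ be $\ell$ with these two entries interchanged. We claim that

$$
d\,u_j(\ell)=(d-1)\,u_{j+1}(\tilde\ell)+u_{j+1}(\ell). \tag{12}
$$

Conjugate $S$ by a Haar unitary matrix acting on coordinates $j,j+1$. This preserves the central Wishart law. Let $\mu_1<\mu_2$ be the eigenvalues of the Schur complement of the leading block of order $j-1$ in the leading block of order $j+1$.

After the conjugation, $x=\gamma_j$ is uniform on $[\mu_1,\mu_2]$, we have $\gamma_{j+1}=\mu_1\mu_2/x$, and the other $\gamma_i$ are unchanged. Given $x$, the means of $U_{jj}$ and $U_{j+1,j+1}$ are $L(x)$ and $L(\mu_1+\mu_2-x)$ for an affine function $L$. Up to a common factor, $h_\ell$ and $h_{\tilde\ell}$ equal $x^{d-1}$ and $(\mu_1\mu_2)^dx^{-d-1}$.

Substitute $x\mapsto\mu_1\mu_2/x$ in the integral containing $h_{\tilde\ell}$. Then (12) reduces to

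$$
\int_{\mu_1}^{\mu_2}\Bigl[d\,L(x)-(d-1)L\Bigl(\mu_1+\mu_2-\frac{\mu_1\mu_2}x\Bigr)-L(\mu_1+\mu_2-x)\Bigr]x^{d-1}dx=0.
$$

For constant $L$ this is obvious. For $L(x)=x$, the integrand is the derivative of $x^{d-1}(x-\mu_1)(x-\mu_2)$. This proves (12). The same substitution shows that

$$
\text{the law of the spectrum of }S\text{ under }\mathbf Q_\ell\text{ does not depend on the order of }\ell. \tag{13}
$$

Let $\ell$ be decreasing, and apply (12) successively at positions $j,\dots,n-1$. At each step the entry at the current position exceeds the next one. Thus $u_j(\ell)$ is a convex combination of the numbers $R(\ell')$. Moreover, $\mathbf E_\ell U$ is diagonal, since $\mathbf Q_\ell$ is invariant under conjugation by diagonal unitary matrices. The assertion now follows from the mixture in Lemma 2.

A general $\phi$ is a pointwise limit of uniformly bounded functions of the kind just considered. By (8), $\mathbf E_\ell[A(S)|S']\le\frac32A(S')$, and so

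$$
\ell_n^2\,\mathbf E_\ell\|S^{-1}e_n\|^2\le\mathbf E_\ell A(S')\le(3/2)^{n-1}.
$$

We can therefore pass to the limit, using Fatou's lemma on the left and dominated convergence on the right. □

From now on, $\phi=\chi(r)/A$. Define

$$
\Psi(S)=\frac{1-2r(S)^2}{A(S)},
$$

with $A=1$ and $r=0$ for the empty matrix.

**Lemma 4.** *For any ordering of $\ell$,*

$$
1-R(\ell)\ge\frac{\ell_n}{\ell_n+1}\,\mathbf E_\ell\Psi(S').
$$

*Proof.* Write $l=\ell_n$ and $\gamma=\gamma_n$. The case $l=0$ is trivial, so let $l\ge1$. We condition on $S'$ throughout.

Put $\alpha_0=1/A(S')$, and let $\alpha_1,\dots,\alpha_{n-1}$ be the eigenvalues of $\alpha_0S'^{-1}$. Then $\sum_{j\ge0}\alpha_j=1$, and $\rho=r(S')$ satisfies $\rho^2=\sum_{j\ge1}\alpha_j^2$. Expressing $c'$ in an eigenbasis of $S'$, we obtain independent standard exponential variables $\zeta_j$ such that

$$
w:=\alpha_0\|c\|^2=\alpha_0+\sum_{j\ge1}\alpha_j\zeta_j,\qquad \mathbf Ew=1,\qquad\operatorname{Var}w=\rho^2.
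$$

Set

$$
s=\frac w\gamma,\qquad q=\frac1\gamma\sum_{j\ge1}\alpha_j^2\zeta_j,\qquad
N=\sqrt{\rho^2+2q+s^2},\qquad v=N-s.
$$

By (8),

$$
A(S)=\frac{1+s}{\alpha_0},\qquad r(S)=\frac N{1+s}. \tag{14}
$$

Since $q\le\rho s$, we have

$$
q/s\le v\le\rho. \tag{15}
$$

It follows from (14) that $\phi=\alpha_0F(s,v)$, where

$$
F(s,v)=\begin{cases}\dfrac1{1-v},&3s+4v\le1,\\[2mm]
\dfrac{1+s+4(s+v)/3}{(1+s)^2},&3s+4v>1.\end{cases}
$$

As $Xe_n=\phi c/\gamma$, we get

$$
\mathbf E\bigl[1-\|(I-lX)e_n\|^2\bigr]=\alpha_0\mathbf E\Bigl[\frac{2lF}\gamma-\frac{l^2wF^2}{\gamma^2}\Bigr]
=\frac{\alpha_0\,l\,\mathcal J(F)}{(l+1)(l+2)}.
$$

Here $\mathcal J(F)=\tilde{\mathbf E}[2\gamma F-lwF^2]$, and under $\tilde{\mathbf E}$ the variable $\gamma$ has the law of $\Gamma_{l+1}$.

Let $f(s)=F(s,0)$. Since $\mathcal J(1)=l+2$, it suffices to prove

$$
\mathcal J(F)-\mathcal J(f)\ge-2l\rho^2,\qquad \mathcal J(f)-\mathcal J(1)\ge-4\rho^2. \tag{16}
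$$

*Step 1.* The function $f(s)=1-s(s-1/3)_+/(1+s)^2$ is nonincreasing and takes values in $(0,1]$. The partial derivative $F_v$ equals $(1-v)^{-2}$ on the first branch and $\frac43(1+s)^{-2}$ on the second. It is positive and nonincreasing in $s$, including at the junction of the branches.

Therefore $\Phi=F-f$ and $H=F^2-f^2=\Phi(2f+\Phi)$ are nonnegative, nondecreasing in $v$ and nonincreasing in $s$. Also,

$$
\Phi\le\Phi(0,v)=\chi(v)-1\le4v/3.
$$

When $\gamma$ increases, $s$ decreases, while $\gamma\,\partial v/\partial\gamma=(sv-q)/N\ge0$ by (15). So $\Phi$ is nondecreasing in $\gamma$, and

$$
\tilde{\mathbf E}\gamma\Phi\ge(l+1)\tilde{\mathbf E}\Phi\ge l\,\tilde{\mathbf E}\Phi.
$$

Next let $D=\sum_{j\ge1}\alpha_j\zeta_j\,\partial/\partial\zeta_j$. Integration by parts gives $\tilde{\mathbf E}wH=\tilde{\mathbf E}(H+DH)$. Since $H\le2\Phi+\Phi^2$, we obtain

$$
\mathcal J(F)-\mathcal J(f)\ge-l\,\tilde{\mathbf E}(\Phi^2+DH).
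$$

We have $Ds=q$ and $Dq\le\rho q$. Hence, by (15),

$$
Dv=\frac{Dq-vq}N\le\frac sN\,v(\rho-v),\qquad DH\le2Kv(\rho-v),\qquad K=\frac{sFF_v}N.
$$

On the first branch, $K\le(4/3)^3$. On the second, $K\le\frac43(1+7s/3)/(1+s)^4\le4/3$. In both cases $K\le8/3$, so

$$
\Phi^2+DH\le\frac{16}9v^2+\frac{16}3v(\rho-v)=2\rho^2-2\Bigl(\rho-\frac{4v}3\Bigr)^2\le2\rho^2.
$$

This proves the first inequality in (16).

*Step 2.* We have

$$
\mathcal J(f)-\mathcal J(1)=\tilde{\mathbf E}\bigl[\gamma(1-f)\{ls(1+f)-2\}\bigr]. \tag{17}
$$

The integrand vanishes for $s\le1/3$. For $s>1/3$ we have $sf\ge1/3$, because $sf=\frac s{1+s}\chi\bigl(\frac s{1+s}\bigr)$ is increasing. Thus (17) is nonnegative when $l\ge3$.

Let $l\in\{1,2\}$. The substitution $\gamma=wu$ shows that (17) equals $\mathbf EJ_l(w)$, where

$$
J_l(w)=\int_0^3\delta(u)\{l(2-\delta(u))-2u\}\frac{\varphi(uw)}{u^2}\,du,\qquad
\delta(u)=\frac{3-u}{3(1+u)^2},\qquad \varphi(x)=\frac{x^{l+2}e^{-x}}{l!}.
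$$

Fourier inversion of the Gamma density gives

$$
|\varphi''|\le\frac{(l+1)(l+2)}{2\pi}\int_{-\infty}^\infty\frac{x^2\,dx}{(1+x^2)^{(l+3)/2}}\le\frac32.
$$

The expression in braces has modulus at most $6$, and $\int_0^3\delta\le3/4$. Hence $|J_l''|<8$, and $\mathbf EJ_l(w)\ge J_l(1)-4\rho^2$.

It remains to check that $J_l(1)\ge0$. Put $I_j=\int_0^3(1+u)^{-j}e^{-u}du$. Expanding in powers of $1+u$, we find

$$
\begin{aligned}
9J_1(1)&=6I_{-1}-42I_0+83I_1-39I_2-24I_3+16I_4,\\
9J_2(1)&=3I_{-2}-27I_{-1}+80I_0-83I_1+3I_2+40I_3-16I_4.
\end{aligned}
$$

The recurrence $jI_{j+1}=1-4^{-j}e^{-3}-I_j$ reduces these to

$$
27J_1(1)=322I_1-191+\tfrac{227}4e^{-3},\qquad 27J_2(1)=116-190I_1-\tfrac{233}4e^{-3}.
$$

Here $I_1=e[E_1(1)-E_1(4)]$, where $E_1$ is the exponential integral. The tabulated values $E_1(1)=0.2193839\ldots$ and $E_1(4)=0.0037793\ldots$ give $0.586<I_1<0.5861$. Since $0.049<e^{-3}<0.05$, we conclude that $27J_1(1)>0.4$ and $27J_2(1)>1.7$. □

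**Lemma 5.** *For any distinct nonnegative integers $\ell_1,\dots,\ell_n$, we have $\mathbf E_\ell\Psi(S)\ge\Pi(\ell)$.*

*Proof.* By (13), we may assume that $\ell$ is decreasing. Put

$$
l=\ell_n,\qquad a=\mathbf E_\ell\frac1A,\qquad b=\mathbf E_\ell\frac{r^2}A,
$$

so that $\mathbf E_\ell\Psi=a-2b$. We first show that

$$
(l+2)\,b\le a. \tag{18}
$$

By (10), the eigenvalues $\lambda_j$ of $S$ have density

$$
p(\lambda)\propto\mathrm s_\kappa(\lambda)V(\lambda)^2\prod_j\lambda_j^2e^{-\lambda_j}.
$$

The polynomial $\mathrm s_\kappa$ has nonnegative coefficients and is divisible by $\prod_j\lambda_j^l$. Therefore

$$
\partial_j\log p\ge\frac{l+2}{\lambda_j}-1+\sum_{i\ne j}\frac2{\lambda_j-\lambda_i}.
$$

Write $t_i=\operatorname{tr}S^{-i}$. We have $\partial_j(\lambda_j^{-1}A^{-3})\ge-\lambda_j^{-2}A^{-3}$ and

$$
\sum_j\frac1{\lambda_j}\sum_{i\ne j}\frac2{\lambda_j-\lambda_i}=t_2-t_1^2.
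$$

The boundary terms vanish on integrating by parts, so

$$
0=\sum_j\int\partial_j\Bigl(\frac p{\lambda_jA^3}\Bigr)d\lambda\ge\mathbf E_\ell\frac{(l+2)t_2-t_1-t_1^2}{A^3}\ge(l+2)b-a.
$$

This proves (18), and hence the lemma when $l=0$.

For $l\ge1$ we use induction on $n$, starting from the empty matrix. In the notation of Lemma 4, (14) gives

$$
\frac{\Psi(S)}{\alpha_0}=\frac1{1+s}-\frac{2(\rho^2+2q+s^2)}{(1+s)^3}.
$$

Condition on $S'$ and $\gamma$, and denote the conditional expectation by $\mathbf E'$. Let $\zeta'$ be an additional independent standard exponential variable. The function

$$
\psi(\alpha)=\mathbf E'(1+s+\alpha\zeta'/\gamma)^{-3}
$$

is decreasing, and size-biasing gives $\mathbf E'\zeta_j(1+s)^{-3}=\psi(\alpha_j)$. Apply Chebyshev's covariance inequality to the distribution with mass $\alpha_0$ at $0$ and mass $\alpha_j$ at $\alpha_j$, $j\ge1$. Its mean is $\rho^2$, so

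$$
\mathbf E'\frac q{(1+s)^3}\le\rho^2\,\mathbf E'\frac s{(1+s)^3}.
$$

Consequently,

$$
\frac{\mathbf E'\Psi(S)}{\alpha_0}\ge2(1-\rho^2)\,\mathbf E'\frac{1+2s}{(1+s)^3}-\mathbf E'\frac1{1+s}.
$$

Put $x=1/(1+\gamma)$. The variable $s$ has conditional mean $1/\gamma$ and variance $\rho^2/\gamma^2$. The function $(1+2s)/(1+s)^3$ is convex for $s\ge0$, so its mean is at least $1-x-x^2+x^3$. Also,

$$
\mathbf E'\frac1{1+s}=1-x+(1-x)^2\,\mathbf E'\frac{(s-1/\gamma)^2}{1+s}\le1-x+\rho^2x^2.
$$

Let $a',b'$ be the analogues of $a,b$ for $S'$. Averaging the last estimates, we obtain

$$
a-2b\ge(a'-2b')\,\mathbf E(1-x-2x^2+2x^3)-b'\,\mathbf E(3x^2-2x^3). \tag{19}
$$

Set $\beta=\mathbf E(5x^3+4x^4)$. Since $\gamma\sim\Gamma_{l+3}$,

$$
\frac1{l+1}=\mathbf E\frac{1+\gamma}{\gamma^2}=\mathbf E\frac x{(1-x)^2}\ge\mathbf E(x+2x^2+3x^3+4x^4).
$$

Thus the first expectation in (19) is at least $l/(l+1)+\beta$. Integration by parts gives $\mathbf Ex^2=(l+1)\mathbf Ex^3+3\mathbf Ex^4$. So the second expectation equals $(3l+1)\mathbf Ex^3+9\mathbf Ex^4$, which is at most $(l+1)\beta$.

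Finally, all indices of $S'$ are at least $l+1$. By (18), $a'-2b'\ge(l+1)b'\ge0$, and this is trivially true for $n=1$ as well. Hence (19) implies

$$
a-2b\ge\frac l{l+1}(a'-2b'),
$$

which completes the induction. □

*Proof of Theorem 1.* Let $k=2$. By Lemmas 4 and 5, $R(\ell')\le1-\Pi(\ell)$ for every rearrangement $\ell'$ of $\ell$. Lemma 3 and (9) then give the first inequality in (6).

Since $0\le\chi(r)-1\le4r/3$, we also have

$$
\|\bar G\|^2\le(1-\phi)^2+\phi^2(A-1)=1-\frac{1-(\chi(r)-1)^2}A\le1-\Psi(S).
$$

The second inequality in (6) follows from Lemmas 2 and 5.

If $k<2$, append $2-k$ rows of independent pure noise to $Z$. This amounts to appending zero rows to $B$, which does not change $t(B)$. Apply (7), keep the first $m$ columns, and average over the added noise. By Jensen's inequality, the resulting estimator satisfies (6). For $k\ge3$, Lemma 1 rules out (6). □

### 2.3. Arbitrary Estimators

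The vector $y$ carries information about the range of $B$, and a nonlinear estimator can use it. The next theorem shows that this can raise the threshold by at most three.

**Theorem 2.** *Let $k=m-n\ge6$. There is a constant $c_k>\max\{1,\sqrt k/8\}$, depending only on $k$, such that every estimator $\hat\theta(y,Z)$ in Model (1) satisfies*

$$
\sup_{B,\theta}\frac{\mathbf E\|\hat\theta-\theta\|^2}{\mathrm{CR}(B,\theta)}\ge c_k.
$$

*Proof.* First let $n=1$, and write $B=b$, $Z=z$, $\tau=|\theta|^2$. Give $\theta\in\mathbb C$ the prior density

$$
\pi(\theta)=\frac5{2\pi}(1+\tau)^{-7/2},
$$

for which $\mathbf E\tau=2/3$ and $\mathbf E\tau^2=8/3$. Fix $\nu>0$. Given $\theta$, let $b$ be uniform on the sphere $\|b\|^2=\nu/(1+\tau)$. Then $\mathrm{CR}(b,\theta)=(1+\tau)^2/\nu$.

Put

$$
a=\frac{z+\bar\theta y}{\sqrt{1+\tau}},\qquad c=\frac{y-\theta z}{\sqrt{1+\tau}},\qquad x=\frac{a^*c}{\|a\|^2}.
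$$

Given $\theta$, the vector $c$ is pure noise, and $a$ is independent noise plus a uniform vector of length $\sqrt\nu$. So the law of $(z,y)$ is a mixture indexed by a Poisson variable $J$ with mean $\nu$. Its components have densities

$$
p_j=\frac{k!}{(k+j)!}\|a\|^{2j}
$$

with respect to the standard Gaussian measure.

Given $\theta$ and $J=j$, the variable $x$ is a standard complex Gaussian variable divided by an independent $\sqrt{\Gamma_{j+k+1}}$. Thus $1,x,x^2$ are orthogonal, and

$$
\mathbf E|x|^2=\frac1{j+k},\qquad \mathbf E|x|^4=\frac2{(j+k)(j+k-1)}.
$$

Let $\bar\partial=\partial/\partial\bar\theta$, with the data held fixed. The function $Q=\|z+\bar\theta y\|^2$ satisfies $\bar\partial Q/Q=(\theta+x)/(1+\tau)$ and $\bar\partial^2Q=0$. Hence

$$
\bar\partial\log p_j=\frac{jx}{1+\tau},\qquad \bar\partial x=-\frac{x(\theta+x)}{1+\tau}.
$$

It follows that

$$
\bar\partial\bigl[\pi(\theta)p_j(1+\bar\theta x)\bigr]=\frac{\pi(\theta)p_j\Lambda}{1+\tau},\qquad
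\Lambda=-\frac72\theta+\Bigl(j+1-\frac72\tau\Bigr)x+(j-1)\bar\theta x^2.
$$

Multiply this identity by $\overline{\hat\theta-\theta}$, integrate by parts in $\theta$, and then integrate over the data. There are no boundary terms: when $z,y$ are linearly independent, $p_j$ and $x$ are bounded in $\theta$. For any estimator with finite Bayes risk under the loss $|\hat\theta-\theta|^2/(1+\tau)^2$, we obtain

$$
\mathbf E\Bigl[\frac{\overline{\hat\theta-\theta}}{1+\tau}\,\Lambda\Bigm|J=j\Bigr]=\mathbf E[1+\bar\theta x\mid J=j]=1.
$$

The moments computed above give

$$
\mathbf E[|\Lambda|^2\mid J=j]=\frac{49}6+\frac{j^2-8j/3+29}{j+k}+\frac{4(j-1)^2}{3(j+k)(j+k-1)}\le D_j,
$$

where

$$
D_j=\frac{19}2+\frac{j^2-8j/3+29}{j+k}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbf E\frac{|\hat\theta-\theta|^2}{\mathrm{CR}(b,\theta)}\ge\nu\,\mathbf E\frac1{D_J}.
$$

Let $c_k$ be the supremum of the right-hand side over $\nu$. Since $D_j=j+1-(k-35/6)+O(1/j)$,

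$$
\frac1{D_j}=\frac1{j+1}+\frac{k-35/6}{(j+1)(j+2)}+O\bigl((j+1)^{-3}\bigr).
$$

Therefore, as $\nu\to\infty$,

$$
\nu\,\mathbf E\frac1{D_J}=1+\frac{k-35/6}\nu+O(\nu^{-2}),
$$

and $c_k>1$ for $k\ge6$.

For $\nu=4\sqrt k$ we have $\mathbf ED_J\le19/2+(\nu^2+29)/k<32$. Jensen's inequality then gives $c_k>\sqrt k/8$.

For general $n$, use the matrices (5) and vectors $\theta$ proportional to $e_n$. The additional observations are independent of the parameters and of the data used above. Moreover, $\mathrm{CR}/(1+\tau)^2\le1/\nu+(n-1)/M^2$. Letting $M\to\infty$ finishes the proof. □

The order $\sqrt k$ agrees with the scale familiar from many weak instruments [4]. The finite threshold $k\ge6$ comes from the second-order term $\bar\theta x$ in the integration by parts.

### 2.4. Multichannel Deconvolution

Return to Model (2), and assume that the signals have zero mean. For $p\ge1$, let $\theta_p,B_p,y_p,Z_p$ be the Fourier coefficients with respect to $e^{2\pi ipu}$. Assume that $\|\theta\|^2=\sum_{p\ge1}\|\theta_p\|^2<\infty$, and that $B_p$ has rank $n$ for all $p$ up to a fixed cut-off $W\ge1$.

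If the kernels were known, one could use the projection estimator

$$
\hat\theta_p^\circ=\mathbf 1\{p\le W\}(B_p^*B_p)^{-1}B_p^*y_p.
$$

We ask when it can be mimicked in the sense that

$$
\mathbf E\|\hat\theta-\theta\|^2\le\mathbf E\|\hat\theta^\circ-\theta\|^2+\sigma^2\sum_{p=1}^W\|\theta_p\|^2t(B_p) \tag{20}
$$

for all such signals and kernels. This is the multichannel form of the projection bound in the proof of Theorem 1 in [10].

**Theorem 3.** *If $m\le n+2$, then (20) holds for $\hat\theta_p=\mathbf 1\{p\le W\}G(Z_p)y_p$, where $G$ is the estimator from Theorem 1. Already for $W=1$, no estimator of this form, with any $G$, satisfies (20) if $m\ge n+3$. For $W=1$ and $m\ge n+6$, no estimator at all satisfies it.*

*Proof.* The risk of $\hat\theta^\circ$ is $\sum_{p>W}\|\theta_p\|^2+\epsilon^2\sum_{p\le W}t(B_p)$. So the first assertion follows by summing (6) over $p\le W$.

For the other two, fix $B_p$ and put $\theta_p=0$ for $p\ge2$. Then (20) bounds the risk of $\hat\theta_1$ by $\mathrm{CR}(B_1,\theta_1)$. The data at the other frequencies can be averaged out without increasing this risk, and Theorems 1 and 2 apply. □

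**Example.** Let $m=n=1$, with no symmetry or positivity assumption on the kernel. In the notation of [10], the cosine and sine coefficients of the signal are $X_p,X_p^*$, and $b_p^2=2|B_p|^2$. The squared $L_2(0,1)$ error is twice $\|\hat\theta-\theta\|^2$, so the excess risk in (20) becomes

$$
2\sigma^2\sum_{p=1}^W\frac{X_p^2+X_p^{*2}}{b_p^2}.
$$

For such kernels, [10] passes to an approximate model and obtains the constant $4$. The constant $2$ holds in the exact model, and by Lemma 1 it cannot be lowered for estimators of the form considered.

Two questions remain open. We do not know whether estimators nonlinear in $y$ can satisfy the Cramér–Rao bound everywhere when $m-n\in\{3,4,5\}$. Also, our thresholds are proved for complex matrices with circular noise, and we make no claim about their values for real matrices with real noise.
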